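# A Lower Bound on the Block Size of Pseudolikelihood Priors in MAP Segmentation and Its Sharpness for Known Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Destrempes, Angers, and Mignotte segment an image by maximizing a posterior in which the eight-neighbor Potts prior is replaced by a power of its pseudolikelihood. We show that this estimator is inconsistent for the number of classes. On a one-class image of $N$ pixels drawn from their model, a segmentation into two connected regions beats every one-class solution by a margin proportional to $N$, with probability tending to 1. With the exact partition function, the margin is $O(\log N)$. More generally, consider any conditional composite likelihood with blocks of at most $r^2$ pixels, of arbitrary shapes, and total exponent at most $\gamma$ per pixel. The margin is then of order at least $Ne^{-C\gamma r}$, as long as $\gamma r\le c\log N$. For known Gaussian kernels, $\gamma$ above a constant, and a suitable penalty on the number of regions, sliding square blocks match this bound up to the constant in the exponent. Under these conditions and for fixed $\gamma$, blocks of order $(\log N)^2$ pixels are necessary and sufficient to recognize a one-class image.**

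***Index Terms*—Composite likelihood, hidden Markov random field (HMRF), image segmentation, lower bound, maximum *a posteriori* (MAP) estimation, Potts model, pseudolikelihood.**

## I. Introduction

UNSUPERVISED segmentation with an HMRF requires the estimation of the labels, the class distributions, the number of classes, and the strength of the spatial interaction. The last two quantities enter the partition function of the prior, which is usually intractable. In this paper, we study the price of replacing it by a local approximation.

In the fusion model of Destrempes, Angers, and Mignotte [1], each class is a mixture of colors and a mixture of textons. All the unknowns are estimated by a weighted MAP, in which a pseudopartition function replaces the partition function and a global constraint penalizes connected regions. The paper proves that a stochastic algorithm converges to this estimator, and supports the replacement by the consistency of pseudolikelihood. We ask whether the estimator approaches the truth and, if not, how much more accurate the approximation has to be.

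For an *observed* field, Besag's pseudolikelihood [2] is consistent for the parameters [3] and, after penalization, for the model [4], [5]. Versions in which blocks replace single pixels are studied in [6] and [7]. These results do not apply when the field is itself a variable of the optimization.

For a *hidden* field, the closest work is that of Carter and Calder [8]. They show that the pseudolikelihood is not a probability distribution, and point out that no guarantee supports its use as a prior. The criteria of [9] and [10] select the number of classes after summing over the labels, and are outside our scope. Aue and Lee [11] prove the consistency of information criteria for piecewise constant images, under regularity conditions on the regions. Joint maximization over labels and parameters is also known to be biased in mixture models [12]. That alone does not explain the failure found here, because the same joint maximization has only a logarithmic margin under the exact prior.

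Our contributions are the following: 1) the estimator of [1] is inconsistent for the number of classes; 2) a quantitative lower bound holds for all shapes and weights of the blocks; and 3) for known kernels, a sufficiently large exponent, and a penalty per region, sliding squares attain this bound up to the constant in the exponent. We know of no earlier lower or upper bound on the block size in this problem.

Several standard ideas are used. The comparison of bulk noise with boundary cost goes back to Imry and Ma [13], and the search for thin shapes in noise is familiar from [14]. We read the Potts energy along lattice lines as in [15], and adapt the density estimate for minimal boundaries [16]. We also use a coding argument as in [17], and chaining [18].

Section II describes the model. Section III states the results, whose proofs are given in the Appendices.

## II. The Fusion Model

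### A. Labelings

Let $V=\{1,\dots,n\}^2$ and $N=n^2$. A pixel is identified with the unit square centered at it. A *bond* is a pair of 8-neighbors. Axis bonds have weight $w_e=\sqrt2$ and diagonal bonds have weight $w_e=1$, so the total weight at a pixel is at most $4\sqrt2+4<10$.

Fix $K\ge2$. For a labeling $x\in\{1,\dots,K\}^V$, let
$$U(x)=\sum_{e=\{s,t\}\subset V}w_e\,\mathbf 1[x_s\ne x_t].\tag{1}$$
We write $v(x)$ for the set of labels used. A *class* is the set of pixels with a given label. A *region* is a 4-connected component of a class, and $\ell(x)$ is the number of regions.

### B. Likelihood

There are $M$ levels of features, and level $j$ has $K_j$ Gaussian kernels $g_{i,j}$. The features of a pixel with label $k$ have density
$$f_{\theta,k}(y)=\prod_{j=1}^M\sum_{i=1}^{K_j}\pi_{(i,k),j}\,g_{i,j}(y_j).\tag{2}$$
The parameter $\theta$ consists of the kernels and of the vectors $\pi_k$ of proportions. We omit the fixed change of variables of [1], whose Jacobian cancels in likelihood ratios.

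The data $y_s$ are independent, with densities $f_{\theta^\circ,x^\circ_s}$. The true parameter $\theta^\circ$ is fixed. We assume that its proportions are positive, that the kernels of each level are distinct, and that some level has at least two kernels. The image is *homogeneous* if $x^\circ$ is constant. Put
$$G(x,\theta)=\sum_{s}\log\frac{f_{\theta,x_s}(y_s)}{f_{\theta^\circ,x^\circ_s}(y_s)}.\tag{3}$$

The letters $c,C$ denote positive constants that depend only on $K$ and $\theta^\circ$. "With high probability" (w.h.p.) means with probability tending to 1 as $N\to\infty$.

### C. Priors

The exact prior on the labelings with $v(x)=v$ is
$$P(x\mid\beta,v)=e^{-\beta U(x)}/Z(\beta,v).\tag{4}$$
The case $|v|=1$ has positive prior probability in [1], so a homogeneous image is correctly specified.

If the kernels are *known*, only the proportions are estimated, and we set $J(\theta)=0$. If they are *estimated*, $J(\theta)$ is minus the logarithm of the Gaussian/inverted Wishart prior [1, eq. (23)], recalled in Appendix I.

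## III. Bounds on the Estimation of the Model

### A. Estimators Considered

A *design* is a family of blocks $B\subset V$ with exponents $\alpha_B\ge0$. For an integer $r\ge1$ and a real $\gamma\ge1/2$, it is an $(r,\gamma)$-*design* if $|B|\le r^2$ for every block and $\sum_{B\ni s}\alpha_B\le\gamma$ for every pixel. The design, $r$, and $\gamma$ may depend on $N$.

Let $\mathcal Z_B(x)$ be the set of labelings with values in $v(x)$ that agree with $x$ outside $B$. After optimization of $\beta$, the negative log composite likelihood is
$$H(x)=\inf_{\beta>0}\sum_B\alpha_B\log\sum_{z\in\mathcal Z_B(x)}e^{-\beta(U(z)-U(x))}.\tag{5}$$
It is nonnegative and vanishes on constant labelings. Given a penalty $R$, the weighted MAP minimizes
$$F(x,\theta)=-G(x,\theta)+J(\theta)+H(x)+R(x).\tag{6}$$

The *sliding design* gives the exponent $\gamma/r^2$ to each *window*, that is, to the intersection with $V$ of each $r\times r$ square of pixels meeting $V$. Every pixel lies in $r^2$ windows.

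The estimator [1, eqs. (33), (34)] is the sliding design with $r=1$ and $\gamma=1/2$. Indeed, the sum in (5) is then $\beta U(x)+\log Z_p(x,\beta,v)$ in the notation of that paper. Its penalty $R$ collects the global constraint and the priors on $v$ and $\pi$. This penalty is bounded below, and is $O(\log N)$ when $\ell(x)\le2$.

For known kernels, we measure the error by
$$\operatorname{Err}(x,\theta)=\frac1N\sum_s\big|\pi_{x_s}-\pi^\circ_{x^\circ_s}\big|^2.$$

### B. Lower Bound

We first record what the exact prior achieves.

*Proposition 1:* Let the image be homogeneous, with known or estimated kernels. W.h.p., $|J(\theta^\circ)|\le C$, and for all $x,\theta,\beta$,
$$G(x,\theta)-J(\theta)+\log P(x\mid\beta,v(x))\le C\log N.$$

The proof is in Appendix I. Thus, under the exact prior, a penalty of $C'\log N$ per region, with $C'$ large enough, yields a single region w.h.p. The next theorem shows that (5) behaves very differently.

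*Theorem 1:* Let the image be homogeneous. There is a constant $C_1$ such that the following holds for every $(r,\gamma)$-design with $\gamma r\le(\log N)/(2C_1)$. W.h.p., there are a labeling $x$ with two classes, each 4-connected, and a parameter $\theta$ with the true kernels, such that
$$G(x,\theta)-H(x)\ge Ne^{-C_1\gamma r}.$$

The proof is in Appendix II. For large $\beta$, the criterion (5) charges nothing for a straight edge and $O(\gamma r)$ for an obtuse corner. We exploit this with a comb whose teeth are placed where the noise is favorable.

*Corollary 1:* In the setting of Theorem 1, suppose that $|R(x)|\le N^{1/3}$ whenever $\ell(x)\le2$. Then the following hold w.h.p.

1. For known or estimated kernels, some two-region solution has a value of $F$ smaller than that of every one-class solution by at least $\frac12Ne^{-C_1\gamma r}$. For the estimator of [1], this margin is $cN$.
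2. For known kernels and $R\ge0$, every minimizer of $F$ has $\operatorname{Err}\ge ce^{-2C_1\gamma r}$.

*Proof:* The solution of Theorem 1 has $F\le-Ne^{-C_1\gamma r}+C+N^{1/3}$, and $Ne^{-C_1\gamma r}\ge\sqrt N$. For a constant labeling, (4) equals 1, so Proposition 1 gives $F\ge-C\log N-N^{1/3}$. This proves 1). In case 2), a minimizer has $G\ge-F\ge\frac12Ne^{-C_1\gamma r}$. The ratio of a kernel to the true mixture at its level is bounded. Hence $\log(1+u)\le u$ and the Cauchy–Schwarz inequality give $G\le CN\sqrt{\operatorname{Err}}$. ∎

### C. Matching Upper Bound

*Theorem 2:* Let the kernels be known. There are constants $\gamma_0$ and $C_2$ such that the following holds for the sliding design with $1\le r<n$ and $\gamma\ge\gamma_0$, and for $R(x)=\lambda\ell(x)$ with $\lambda\ge\gamma r$. For any true labeling $x^\circ$, w.h.p. every minimizer of $F$ satisfies
$$\operatorname{Err}\le Ce^{-c\gamma r}+C(\lambda+\gamma\log N)\frac{U(x^\circ)+1}{N}.\tag{7}$$
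If the image is homogeneous and $\gamma r\ge C_2\log N$, then w.h.p. every minimizer has a single region.

The proof is in Appendices III and IV. The minimization is over all labelings, with no regularity imposed on them. The main step shows that a labeling with few regions and a small value of $H$ has thick classes, bounded by few nearly straight paths.

*Corollary 2:* Let the image be homogeneous and the kernels known. Fix $\gamma\ge\gamma_0$ and take $R=\gamma r\ell$.

1. If $r\le(\log N)/(2C_1\gamma)$, then every $(r,\gamma)$-design returns more than one class w.h.p. The error of the sliding design lies between $ce^{-C\gamma r}$ and $Ce^{-c\gamma r}$ w.h.p.
2. If $(C_2/\gamma)\log N\le r<n$, then the sliding design returns one class w.h.p.

*Proof:* Combine Corollary 1 and Theorem 2. In case 1), the first term of (7) absorbs the second, once $c$ is taken at most $C_1$. ∎

Logarithmic windows also recover true structure. For fixed $\gamma\ge\gamma_0$, take $r=\lceil C\log N\rceil$ with $C$ large and $\lambda=\gamma r$. If the true boundaries have total length $O(n)$, then (7) is $O(N^{-1/2}\log N)$. For given $x$ and $\beta$, each inner sum in (5) can then be evaluated by row-wise recursion [19] in $K^{O(r)}$ operations, which is polynomial in $N$. We make no claim about the cost of minimizing $F$.

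## IV. Conclusion

The weighted MAP of [1] splits a large homogeneous image, and neither a larger fixed exponent nor larger blocks of fixed size can prevent this. For known kernels, a large enough exponent, and a suitable penalty per region, the transition occurs when $\gamma r$ is of order $\log N$. No choice of block shapes improves on sliding squares by more than a constant factor in $r$.

The optimization results of [1] are unaffected. Our constants are not optimized, and we draw no conclusion about images of the size used in its experiments. It remains open whether Theorem 2 extends to estimated kernels, or to the global constraint of [1] in place of $\lambda\ell$.

## Appendix I

This appendix proves Proposition 1.

For estimated kernels, $J$ is, up to its normalizing constant, the sum over the kernels of
$$(d+2)\log\det\Sigma+\tfrac{d+2}{2}\operatorname{tr}(\bar\Sigma\Sigma^{-1})+\tfrac{k_0}{2}(\mu-\bar\mu)^t\Sigma^{-1}(\mu-\bar\mu).$$
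Here $k_0>0$, and $d,\bar\mu,\bar\Sigma$ are the dimension, empirical mean, and empirical covariance of the level.

W.h.p., all $y_s$ lie in the ball $\mathcal B$ of radius $N$, the true log-likelihood is at least $-CN$, $|\bar\mu|\le C$, and the eigenvalues of $\bar\Sigma$ lie in $[c,C]$. On this event $|J(\theta^\circ)|\le C$. Let $\tau$ be the maximum of 1 and the eigenvalues of all the matrices $\Sigma^{-1}$. Then $J\ge c\tau-C$ and $G\le CN(1+\log\tau)$. For large $N$, we may therefore assume that $\tau\le N^2$, and it suffices to bound $G+\log P$. The same is true for known kernels.

When $\tau\le N^2$, a kernel is smaller on $\mathcal B$ than any prescribed power of $1/N$, unless $|\mu|$ and $\|\Sigma\|$ are bounded by a suitable power of $N$. On that bounded set, the kernel and its derivatives in the parameters are bounded by a power of $N$. So the densities (2) have a uniform $\varepsilon$-net on $\mathcal B$ of size $N^C$, for $\varepsilon=1/(2N\operatorname{vol}\mathcal B)$. Add $\varepsilon$ to each member of the net and set it to zero outside $\mathcal B$. This gives a family $\mathcal F$ of $N^C$ functions of integral at most $1+1/N$, such that each density is dominated on $\mathcal B$ by one of them.

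Let $\Omega(x)$ be the number of labelings with the same $v$ and $U$ as $x$. Then $P(x\mid\beta,v(x))\le1/\Omega(x)$ for all $\beta$, and $\sum_x1/\Omega(x)\le2^K(2N+1)^2$. Consequently,
$$\sum_x\frac1{\Omega(x)}\sum_{\phi_1,\dots,\phi_K\in\mathcal F}\ \prod_s\frac{\phi_{x_s}(y_s)}{f_{\theta^\circ,x_s^\circ}(y_s)}$$
has expectation at most $N^C$. Markov's inequality completes the proof. ∎

## Appendix II

This appendix proves Theorem 1.

### A. Combs

Let $b=20r^2$, let $m$ be a large integer to be chosen, and put $q=\lfloor n/(6mb)\rfloor$. Call *tiles* the squares of the grid $b\mathbb Z^2+(1/4,1/2)$. Take a $q\times q$ array of *cells*, each made of $3m\times3m$ tiles, together with one further column of tiles on its left. Place them at distance at least $b$ from the border of the image.

A *comb* is the union of that column, the bottom row of every cell, and one *tooth* in every cell. The tooth consists of the $m$ tiles just above the bottom row in column $3i-1$ of the cell. The index $i\in\{1,\dots,m\}$ is chosen separately in each cell.

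A comb is a simple polygon. Replace each of its corners, convex or reflex, by the segment joining the two boundary points at distance $b/4$ from it. The new polygon has at most $Cq^2$ vertices, and its boundary contains no pixel center. Its sides are horizontal, vertical, or diagonal, and consecutive sides meet at $135^\circ$. Its vertices lie on a grid of mesh $b/4$, so nonconsecutive sides are at distance at least
$$b/(4\sqrt2)>\sqrt2\,(r^2+1).\tag{8}$$

Let $S$ be the set of pixels with centers in this polygon, and let $x$ have the classes $S$ and $V\setminus S$. Both classes are 4-connected. Indeed, the tiles of the comb are connected through common sides, as are the other tiles, and cutting the corners preserves these connections.

*Lemma 1:* For every $(r,\gamma)$-design, $H(x)\le C\gamma rq^2$.

*Proof:* Changes of $U$ add over the 8-connected components of a block. So consider first an 8-connected set $B$ with $|B|\le r^2$. The centers of its pixels and of their neighbors lie in a square of side $r^2+1$. If this square misses the boundary of the polygon, every change inside $B$ increases $U$. Otherwise, by (8), $x$ agrees on the square with the labeling of $\mathbb Z^2$ defined by a half-plane or by a wedge of angle $135^\circ$.

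Such a labeling changes value at most once along each horizontal, vertical, or diagonal lattice line. A finite modification $z$ cannot reduce the number of changes on any of these lines. Hence $U(z)\ge U(x)$, with equality only if this number is preserved on every line.

For a half-plane, the lines parallel to its edge then force $z=x$. Up to a lattice symmetry, the pixels of a wedge are $\{(i,j):j\le0,\ i+j\le0\}$. This is the nonnegative quadrant in the coordinates $(-j,-i-j)$. Call its origin the *apex*. The coordinate lines that miss the quadrant must be unchanged. On the other coordinate lines, the modified pixels form an initial segment of the quadrant. Thus the modified set is a Young diagram with at most $r^2$ cells, and it contains the apex unless it is empty.

The number of partitions of $k$ is at most $e^{\pi\sqrt{2k/3}}$ [20, Th. 14.5], so there are at most $e^{4r}$ such diagrams. As $\beta\to\infty$, the logarithm in (5) for an arbitrary block therefore tends to at most $4r$ times the number of apexes in the block. There is one apex for each vertex of the polygon, and the blocks containing it have total exponent at most $\gamma$. ∎

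### B. Choice of the Teeth

*Proof (of Theorem 1):* At a level with two distinct kernels $g_1,g_2$ and true mixture $f^\circ$, let $\xi_s$ be the value of $(g_1-g_2)/f^\circ$ at the features of pixel $s$. These variables are independent, identically distributed, bounded, and centered, with variance $\sigma^2>0$. Write $\xi(A)=\sum_{s\in A}\xi_s$.

The set $S$ is the disjoint union of a fixed set $S_0$ and of the chosen teeth, including the triangles at their bases. The $mq^2$ candidate teeth are disjoint translates of each other. Each has $a$ pixels, with $mb^2/2\le a\le2mb^2$, and $|S|\le Cq^2a$. In every cell, choose the tooth $T$ that maximizes $\xi(T)$, and let $X$ be the maximum.

By the Berry–Esseen theorem [21], the distribution function of $\xi(T)/(\sigma\sqrt a)$, for a fixed candidate $T$, is within $C/\sqrt a$ of the standard normal one. Since $a\ge m$, for $m$ above a constant,
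$$P\Big\{\xi(T)\ge\sigma\sqrt{a(\log m)/2}\Big\}\ge m^{-1/3}.$$
So $X$ reaches this level with probability at least $1/2$. Its negative part has mean at most $\sigma\sqrt a$. Hence $EX\ge c\sqrt{a\log m}$ for large $m$. Also $EX^2\le ma\sigma^2$. The maxima of the different cells and $\xi(S_0)$ are independent, so Chebyshev's inequality gives
$$\xi(S)\ge cq^2\sqrt{a\log m}$$
except with probability $Cm/q^2$.

Keep the true proportions outside $S$. On $S$, move a proportion $t=\varepsilon\sqrt{(\log m)/a}$ from $g_2$ to $g_1$, where $\varepsilon$ is a small constant. Then
$$G=\sum_{s\in S}\log(1+t\xi_s)\ge t\,\xi(S)-Ct^2|S|\ge cq^2\log m.$$
Take $m=\lceil e^{C'\gamma r}\rceil$ with $C'$ large. Since $\gamma r\ge1/2$, Lemma 1 gives $G-H\ge q^2$.

Finally, $b\le80(\gamma r)^2$, so there is a constant $C_1$ with $(12mb)^2\le e^{C_1\gamma r}$. If $\gamma r\le(\log N)/(2C_1)$, then $12mb\le N^{1/4}$. Thus the array fits in the image, $q^2\ge N/(12mb)^2\ge Ne^{-C_1\gamma r}$, and $m/q^2\le N^{-1/4}$. ∎

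*Remark:* For the estimator of [1], the conclusion does not depend on allowing $\beta=\infty$. Add to $S$ one pixel next to the middle of its left side. This pixel disagrees with most of its neighborhood, so the pseudolikelihood estimate of $\beta$ becomes finite. Evaluating (5) at $\beta=C\log N$ shows that the bound of Lemma 1 increases by only $O(\log N)$, while $G$ changes by $O(1)$.

## Appendix III

This appendix contains the deterministic part of the proof of Theorem 2. All its constants are absolute.

### A. Counting Competitors

Fix $x$. For a window $B$, define
$$\omega_B=\log\big|\{z\in\mathcal Z_B(x):U(z)\le U(x)\}\big|,\qquad W=W(x)=r^{-2}\sum_B\omega_B.$$
Each labeling counted here contributes at least 1 to the inner sum in (5), whatever $\beta$ is. Hence, for the sliding design,
$$H(x)\ge\gamma W(x).\tag{9}$$
A pixel is *loose* in a labeling if it can be given another label of $v(x)$ without increasing $U$.

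*Lemma 2:* Let $z\in\mathcal Z_B(x)$ have $\Delta=U(x)-U(z)\ge0$, and let it have $t$ loose pixels in $B$. Then $\Delta+t\le35\,\omega_B$.

*Proof:* We may assume $|v(x)|\ge2$. At least $t/4$ of the loose pixels have the same parities of coordinates. They can be changed independently, so $e^{\omega_B}\ge2^{t/4}$.

Next, $\Delta\le10|B|$, and any $\lfloor\Delta/10\rfloor$ pixels of $B$ can be relabeled freely in $z$ without exceeding $U(x)$. This gives $e^{\omega_B}\ge2^{\Delta/20}$ when $\Delta\ge10$. The same bound holds when $0<\Delta<10$, because both $x$ and $z$ are counted. Finally, $24/\log2<35$. ∎

### B. Rerouting a Boundary

Consider the planar graph of the pixel sides that separate different labels or lie on the border of the image. It has $\ell(x)$ bounded faces and no vertex of degree 1. Cut it at the vertices of degree at least 3, and cut each remaining cycle at one vertex. Call the resulting paths *chains*. A component with $E$ chains has at most $2E/3$ vertices of degree at least 3, and so at least $E/3$ independent cycles. Thus there are at most $3\ell(x)$ chains.

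Fix a class $S$, with label $k$. Its boundary $\partial S$ is a union of chains, which we orient with $S$ on the left. A chain is *interior* if it is not part of the border. An interior chain has a fixed label $k'$ on its right. At each of its inner vertices, the four surrounding pixels have label $k$ or $k'$ according to their side.

Any path $\Gamma$ along pixel sides is given by its starting vertex and a word $a_1a_2\cdots$ of unit steps. Each step crosses one axis bond. The passage from $a_i$ to $a_{i+1}$ crosses $1+a_i\cdot a_{i+1}$ diagonal bonds. Let $\chi_\Gamma(e)$ count the crossings of the bond $e$, and put
$$\|\Gamma\|=\sum_ew_e\chi_\Gamma(e)=\sqrt2\,(\text{number of steps})+\sum_i(1+a_i\cdot a_{i+1}).\tag{10}$$

A *kink* is a triple of consecutive steps with $a_i\ne a_{i+2}$. Without backtracking, it has the form $(a,a,a')$, $(a,a',a')$, or $(a,a',-a)$, with $a\perp a'$. In each case, the pixel inside the turn is adjacent to the middle step, and the triple crosses at least two axis bonds and two diagonal bonds of that pixel. These four bonds carry half of the weight $4\sqrt2+4$. So the pixel is loose if their other ends share a label different from its own.

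This applies to every kink of an interior chain, and a pixel arises from at most four kinks. Applying Lemma 2 with $z=x$ and summing over the windows, we obtain
$$\text{number of kinks in the interior chains of }\partial S\ \le\ 140\,W.\tag{11}$$

*Lemma 3:* Let $\Gamma$ be a subpath of an interior chain. Let $\Gamma'$ be a path with the same first edge and the same last edge, and with $\|\Gamma'\|\le\|\Gamma\|$. It may intersect itself or leave the image. If both paths lie in the interior of the square defining $B$, then $\Gamma'$ has at most $210\,\omega_B$ kinks.

*Proof:* Let $\nu(s)$ be the winding number of $\Gamma-\Gamma'$ around pixel $s$. It increases by 1 when $\Gamma$ is crossed from right to left, and decreases by 1 when $\Gamma'$ is so crossed. The common end edges ensure that the endpoints add no crossing. Define $z\in\mathcal Z_B(x)$ by
$$z_s=k'\ \text{ if }\nu(s)>0,\qquad z_s=k\ \text{ if }\nu(s)<0,\qquad z_s=x_s\ \text{ if }\nu(s)=0.$$
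For a bond $e=\{s,t\}\subset V$, set
$$\delta(e)=\mathbf 1[x_s\ne x_t]-\chi_\Gamma(e)+\chi_{\Gamma'}(e)-\mathbf 1[z_s\ne z_t].$$
For the other bonds, set $\delta(e)=\chi_{\Gamma'}(e)$.

Since $\chi_\Gamma(e)\le\mathbf 1[x_s\ne x_t]$, we have $\delta(e)\ge\chi_{\Gamma'}(e)-1$. We also have $\delta(e)\ge0$ when $\chi_{\Gamma'}(e)=0$. Indeed, if $\Gamma$ does not cross $e$, then $\nu(s)=\nu(t)$ and no disagreement is created. If it does, with $s$ on its left, then $(x_s,x_t)=(k,k')$ and $\nu(s)=\nu(t)+1$, which gives $z_s=z_t$. Therefore
$$\Delta=U(x)-U(z)=\sum_ew_e\delta(e)+\|\Gamma\|-\|\Gamma'\|\ge\sum_e\delta(e)\ge0.$$

If $\delta(e)>0$, then $\chi_{\Gamma'}(e)\le2\delta(e)$. Each crossing belongs to at most three triples. So at most $6\Delta$ kinks of $\Gamma'$ cross a bond with $\delta>0$.

Consider any other kink. Every bond $e=\{s,t\}$ that it crosses lies in $V$ and satisfies $\chi_{\Gamma'}(e)=1$, $z_s\ne z_t$, and $\chi_\Gamma(e)=\mathbf 1[x_s\ne x_t]$. In particular, the kink does not backtrack. Let $s$ be the pixel inside the turn, and $t$ one of the four neighbors described above. By symmetry, suppose that $s$ is on the left of $\Gamma'$. There are three cases, in each of which we use $z_s\ne z_t$.

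- $\Gamma$ does not cross $e$. Then $x_s=x_t$ and $\nu(t)=\nu(s)+1$. Either $\nu(s)=0$ and $z_t=k'$, or $\nu(s)=-1$ and $z_t=x_s$.
- $\Gamma$ crosses $e$ with $s$ on its left. Then $\nu(t)=\nu(s)$, so $\nu(s)=0$ and $z_t=k'$.
- $\Gamma$ crosses $e$ with $s$ on its right. Then $(x_s,x_t)=(k',k)$ and $\nu(t)=\nu(s)+2$, so $\nu(s)=-1$ and $z_t=k'=x_s$.

Thus $z_t$ is determined by $\nu(s)$ and $x_s$. It is the same for the four neighbors, so $s$ is loose in $z$. The middle edge of such a kink is traversed only once, so a pixel arises from at most four of them. The number of kinks is therefore at most $6\Delta$ plus four times the number of loose pixels of $z$ in $B$. Lemma 2 concludes the proof. ∎

### C. Straightness and Thickness

A *period* is one of the twelve words $aa'$ with $a'\ne-a$, and its *direction* is $a+a'$. Let $h=\lceil r/100\rceil$. Read each interior chain of $\partial S$ in consecutive pairs of steps. Cut it into *segments* of $h$ pairs and a remainder of fewer than $2h$ steps.

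A *span* is the union of two consecutive segments, so an edge lies in at most two spans. For a span $\Gamma$, let $d(\Gamma)$ be the least number of pairs whose removal leaves pairs of a single direction.

*Lemma 4:* We have $\sum_\Gamma d(\Gamma)\le CW$. Moreover, let $A=S\cap S^\circ$, where $S^\circ$ is a class of $x^\circ$, and let $j_A$ be the number of spans with an edge on $\partial A$. Then
$$h\,j_A\le C\big(W+|A|/r+rU(x^\circ)\big).$$

*Proof:* If $r\le100$, then $h=1$ and $d(\Gamma)\le1$, with equality only if $\Gamma$ has a kink. The claims follow from (11) and $j_A\le8|A|$.

Suppose $r>100$, so that a span has $4h\le0.08\,r$ steps. A window *covers* a span if its square contains all the pixels of $\mathbb Z^2$ whose centers are within sup-distance $r/4$ of the start of the span. Each span is covered by at least $r^2/4$ windows. If $B$ covers $j_B$ spans, we claim that
$$\sum_{\Gamma\text{ covered by }B}d(\Gamma)\le C\omega_B,\qquad h\,j_B\le C\big(\omega_B+|S\cap B|/r\big).\tag{12}$$

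*Case 1: $j_B\ge1400$.* The covered spans have at least $2hj_B$ distinct edges. Filling $B$ with label $k$ removes these disagreements. The bonds leaving $B$ have total weight at most $4r(\sqrt2+2)\le14r\le hj_B$. So $\Delta\ge hj_B$, and (12) follows from Lemma 2 and $d(\Gamma)\le2h$.

*Case 2: $1\le j_B<1400$.* Fix a covered span $\Gamma$, with $\kappa$ kinks. Lemma 3 with $\Gamma'=\Gamma$ gives $\kappa\le C\omega_B$. For a period $p$, let $n_p$ count the places where two consecutive pairs both equal $p$. Choose $p$, among the pairs of $\Gamma$, with $n_p$ maximal. Two consecutive unequal pairs contain a kink, so $\Gamma$ has at most $\kappa+1$ runs of equal pairs. Hence
$$d(\Gamma)\le\kappa+\sum_{p'}n_{p'},$$
where the sum is over the periods whose direction differs from that of $p$.

Write $p=a_1a_2$ and $p'=b_1b_2$. Form $\Gamma'$ by removing $n_{p'}$ copies of $p$, leaving at least one in each run, and inserting one copy in each place $p'p'$. The length and the end edges are unchanged. By (10), each transfer changes the weighted length by
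$$a_1\cdot b_2+a_2\cdot b_1-a_1\cdot a_2-b_1\cdot b_2.$$
This quantity is not positive. That is clear if both periods are straight. If exactly one is straight, the first two terms sum to at most 1. If neither is, their sum is $-2$, $0$, or $2$, and the value 2 requires $p'=a_2a_1$, which has the direction of $p$.

Each insertion creates a kink. Lemma 3 therefore gives $n_{p'}\le C\omega_B$, and the first inequality in (12) follows.

The second inequality is immediate if $|S\cap B|\ge10^{-4}r^2$. Otherwise, consider the square rings of pixels centered at the start of $\Gamma$, with radii between $r/8$ and $r/4$. There are at least $r/10$ of them, so one contains at most $r/1000$ pixels of $S$. Give the label $k'$ to all the pixels of $S$ on or inside this ring. This removes the disagreements along $\Gamma$, of weight at least $r/25$. New ones arise only at the pixels of $S$ on the ring, and have weight at most $r/100$. Lemma 2 gives $\omega_B\ge cr$, which proves (12).

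Summing the first inequality over the windows gives the first claim. Sum the second over the windows that meet $S^\circ$. If $B\subset S^\circ$, then $S\cap B=A\cap B$, and $\sum_B|A\cap B|=r^2|A|$. Each of the other windows contains a disagreement of $x^\circ$. There are at most $r^2U(x^\circ)$ of them, and each has $|S\cap B|/r\le r$. This gives the second claim. ∎

### D. Simple Sets

A path has $D$ *defects* if deleting $D$ steps from its word leaves a power of a period, possibly empty. Let $C_0$ be a sufficiently large absolute constant. For an integer $L\ge1$, a set $A\subset V$ is $L$-*simple* if:

- its oriented boundary can be partitioned into at most $L$ paths, with at most $Lr$ defects in all; and
- $|\partial A|\le C_0|A|/r+Lr$.

*Lemma 5:* The intersection $A=S\cap S^\circ$ of a class of $x$ with a class of $x^\circ$ is $L$-simple for some
$$L\le C\big(\ell(x)+W(x)/r+U(x^\circ)\big).$$

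*Proof:* We first decompose $\partial S$. Its border chains give at most $3\ell+4$ straight paths, with at most one defect each. An interior chain with fewer than two segments is one path, with at most $4h$ defects.

In the other chains, assign to each segment a most frequent direction of its pairs. Group consecutive segments with the same assigned direction into a path, and attach the remainder to the last path. A change of assigned direction gives a span with $d\ge h/2$. By Lemma 4, there are at most $C(\ell+W/r)$ paths.

Delete the remainders and the pairs whose direction is not the assigned one. There are at most $2\sum d(\Gamma)$ such pairs. A diagonal direction may still occur in both forms $aa'$ and $a'a$. Deleting one step at each change of form, and at most one step at the end, leaves a power of a period. The changes of form are no more numerous than the kinks. By (11), the total number of defects is at most $C(W+r\ell)$.

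An edge of $\partial S$ belongs to $\partial A$ when its left pixel is in $S^\circ$. Along a path, this condition can change only at a vertex around which $x^\circ$ is not constant. There are at most $2U(x^\circ)$ such vertices. Cut the paths there and keep the pieces in $\partial A$, at the cost of one extra defect per piece. The other edges of $\partial A$ separate classes of $x^\circ$, so there are at most $U(x^\circ)$ of them. Take each as a path with one defect. This proves the first condition.

The number of edges of $\partial A$ off the border of the image is at most $4hj_A+12h\ell+U(x^\circ)$. From a border edge of $\partial A$, walk inward along its row or column. Either the first $r$ pixels lie in $A$, which happens for at most $4|A|/r$ border edges, or the walk meets an edge of $\partial A$ off the border. Each of the latter is met first by at most one walk. The second condition now follows from Lemma 4. ∎

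## Appendix IV

This appendix completes the proof of Theorem 2. Define the increasing function
$$\Phi(L)=L\big(r+\log(e+N/L)\big).$$

*Lemma 6:* Let $(\zeta_s)_{s\in V}$ be independent and centered, with $|\zeta_s|\le1$. With probability at least $1-16/N$, for all $L\ge1$ and all $L$-simple sets $A$,
$$|\zeta(A)|\le C\sqrt{|A|\,\Phi(L)}.$$

*Proof:* We use Hoeffding's inequality [18]: a signed sum of at most $a$ of these variables exceeds $\sqrt{2at}$ in absolute value with probability at most $2e^{-t}$.

Fix $L$, $a=|A|\ge1$, and $P=|\partial A|\le4N$. For each set with these values, choose a decomposition of its boundary, and list the paths in the order of their starting vertices. For an integer $q\ge1$, the $q$-*code* of the set records:

- the starting vertex, the period, the number of retained steps, and the word of defects of each path;
- for each defect, the value $\lfloor u/q\rfloor$, where $u$ is the number of retained steps that precede it in the whole list.

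There are $\binom{i+j}{j}\le\min\{2^{i+j},(e+ei/j)^j\}$ multisets of size at most $j$ from a set of $i$ elements. Apply this to the starting vertices, to the partial sums of the numbers of retained steps and of defects, and to the rounded positions. The logarithm of the number of $q$-codes is then at most
$$C\Phi(L)+Lr\log\Big(e+e\,\frac{P/q+1}{Lr}\Big).\tag{13}$$
The 1-code determines the set. So there are at most $e^{Cr\Phi(L)}$ sets, and at most $e^{C\Phi(L)}$ if $P\le2Lr$. In the latter case, a union bound suffices.

Suppose $P>2Lr$. Simplicity then gives $P\le2C_0a/r$. Take $q=\lceil P/(Lr)\rceil$, so that by (13) there are at most $e^{C\Phi(L)}$ codes. If $A$ and $A'$ have the same code, one passes from the paths of $A$ to those of $A'$ by at most $Lrq$ exchanges of adjacent steps. An exchange adds either zero or the signed boundary of one pixel. A finitely supported function is determined by its oriented boundary, so
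$$|A\,\triangle\,A'|\le Lrq\le2P\le4C_0a/r.$$

Choose one representative $A'$ for each code. A union bound over the representatives gives $|\zeta(A')|\le C\sqrt{a\Phi(L)}$. A union bound over all the sets gives
$$|\zeta(A)-\zeta(A')|\le C\sqrt{(a/r)\,r\Phi(L)}=C\sqrt{a\Phi(L)}.$$
For $C$ large, the failure probability for each triple $(L,a,P)$ is at most $4e^{-4\Phi(L)}$. Since $\Phi(L)\ge\max\{L,\log N\}$, the sum over the triples is at most $16/N$. ∎

*Proof (of Theorem 2):* Fix a true class $S^\circ$ and a level, with true mixture $f^\circ$. For $s\in S^\circ$, let $\xi_{s,i}$ be the value of $g_i/f^\circ$ at the features of $s$. These variables are bounded and have mean 1. Apply Lemma 6 to the centered and rescaled fields $\xi_{s,i}$ and $\xi_{s,i}\xi_{s,i'}$, extended by zero outside $S^\circ$. Over all classes and levels there are boundedly many fields, so the conclusions hold together w.h.p.

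Let $(x,\theta)$ be arbitrary, let $A=S\cap S^\circ$ for a class $S$ of $x$, and take $L$ from Lemma 5. Let $\delta$ be the difference between the fitted and the true proportions on $A$ at the given level. The log-likelihood ratio at $s\in A$ is $\log(1+u_s)$, with $u_s=\sum_i\delta_i\xi_{s,i}$.

Since $u_s\le C$, we have $\log(1+u_s)\le u_s-cu_s^2$. Moreover $Eu_s=0$, and $Eu_s^2\ge c|\delta|^2$ because distinct Gaussian densities are linearly independent [22]. As $|\delta|$ is bounded,
$$\sum_{s\in A}\log(1+u_s)\le-c|A||\delta|^2+C|\delta|\sqrt{|A|\Phi(L)}\le-\tfrac c2|A||\delta|^2+C'\Phi(L).$$

Put $\Lambda=\ell(x)+W(x)/r+U(x^\circ)$. Sum over the levels and the at most $K^2$ intersections, and use $\Phi(C\Lambda)\le C\Phi(\Lambda)$ for $C\ge1$. For some constant $C_3\ge1$, simultaneously for all $(x,\theta)$,
$$G(x,\theta)\le-cN\operatorname{Err}(x,\theta)+C_3\Phi(\Lambda).\tag{14}$$

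Set $\gamma_0=8C_3$ and $\eta=\gamma r/(8C_3)\ge r$. For $\eta\ge1$ and $t\ge0$, we have $\log(e+t)\le\eta+te^{-\eta}$. Hence
$$C_3\Phi(\Lambda)\le\tfrac14\gamma r\Lambda+C_3Ne^{-\eta}.$$
By (9) and $\lambda\ge\gamma r$, we also have $\gamma r\Lambda\le H(x)+\lambda\ell(x)+\lambda U(x^\circ)$. A minimizer satisfies $F(x,\theta)\le F(x^\circ,\theta^\circ)$, so (14) yields
$$cN\operatorname{Err}+\tfrac34\big(H(x)+\lambda\ell(x)\big)\le H(x^\circ)+\lambda\ell(x^\circ)+\tfrac14\lambda U(x^\circ)+C_3Ne^{-\eta}.\tag{15}$$

It remains to bound $H(x^\circ)$. Let $U_B$ be the energy of the bonds that touch $B$. Since $r<n$, we have $B\ne V$. Keep, for each pixel of $B$, one bond to a neighbor closer to $V\setminus B$. Summing over the labels from the leaves of this forest gives
$$\sum_{z\in\mathcal Z_B(x^\circ)}e^{-\beta U_B(z)}\le(1+Ke^{-\beta})^{|B|}.$$
Each bond touches at most $2r^2$ windows. Taking $\beta=\log N$ in (5), we obtain
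$$H(x^\circ)\le\gamma\big(2U(x^\circ)\log N+K\big).$$
Together with $\ell(x^\circ)\le U(x^\circ)+1$ and (15), this proves (7).

For a homogeneous image, $H(x^\circ)=U(x^\circ)=0$ and $\ell(x^\circ)=1$. If $\gamma r\ge16C_3\log N$, then (15) gives $\frac34\lambda\ell(x)\le\lambda+C_3/N$. Thus $\ell(x)=1$ for large $N$. ∎

## References

[1] F. Destrempes, J.-F. Angers, and M. Mignotte, "Fusion of hidden Markov random field models and its Bayesian estimation," *IEEE Trans. Image Process.*, vol. 15, no. 10, 2006.

[2] J. Besag, "Statistical analysis of non-lattice data," *The Statistician*, vol. 24, pp. 179–195, 1975.

[3] F. Comets, "On consistency of a class of estimators for exponential families of Markov random fields on the lattice," *Ann. Statist.*, vol. 20, pp. 455–468, 1992.

[4] C. Ji and L. Seymour, "A consistent model selection procedure for Markov random fields based on penalized pseudolikelihood," *Ann. Appl. Probab.*, vol. 6, pp. 423–443, 1996.

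[5] I. Csiszár and Z. Talata, "Consistent estimation of the basic neighborhood of Markov random fields," *Ann. Statist.*, vol. 34, pp. 123–145, 2006.

[6] F. Huang and Y. Ogata, "Generalized pseudo-likelihood estimates for Markov random fields on lattice," *Ann. Inst. Statist. Math.*, vol. 54, pp. 1–18, 2002.

[7] N. Friel, "Bayesian inference for Gibbs random fields using composite likelihoods," arXiv:1207.5758, 2012.

[8] J. B. Carter and C. A. Calder, "Mixture of directed graphical models for discrete spatial random fields," arXiv:2406.15700, version of July 2026.

[9] D. C. Stanford and A. E. Raftery, "Approximate Bayes factors for image segmentation: The pseudolikelihood information criterion (PLIC)," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 24, no. 11, 2002.

[10] J. Stoehr, J.-M. Marin, and P. Pudlo, "Hidden Gibbs random fields model selection using Block Likelihood Information Criterion," arXiv:1602.02606, 2016.

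[11] A. Aue and T. C. M. Lee, "On image segmentation using information theoretic criteria," *Ann. Statist.*, vol. 39, no. 6, 2011.

[12] P. Bryant and J. A. Williamson, "Asymptotic behaviour of classification maximum likelihood estimates," *Biometrika*, vol. 65, pp. 273–281, 1978.

[13] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, vol. 35, pp. 1399–1401, 1975.

[14] E. Arias-Castro, D. L. Donoho, and X. Huo, "Near-optimal detection of geometric objects by fast multiscale methods," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, 2005.

[15] Y. Boykov and V. Kolmogorov, "Computing geodesics and minimal surfaces via graph cuts," in *Proc. Int. Conf. Computer Vision*, 2003.

[16] F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge Univ. Press, 2012.

[17] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, no. 4, 1991.

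[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[19] R. Reeves and A. N. Pettitt, "Efficient recursions for general factorisable models," *Biometrika*, vol. 91, no. 3, 2004.

[20] T. M. Apostol, *Introduction to Analytic Number Theory*. New York: Springer, 1976.

[21] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. New York: Wiley, 1971.

[22] S. J. Yakowitz and J. D. Spragins, "On the identifiability of finite mixtures," *Ann. Math. Statist.*, vol. 39, pp. 209–214, 1968.
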